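# Finite Length of the Proximal Scaled Gradient Algorithm with Multi-Parameters for Nonconvex Definable and Analytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Zhao proved that a viscosity proximal scaled gradient algorithm converges strongly for the sum of two convex functions. We replace the convexity of both functions by o-minimal definability, and we strengthen convergence to finite length. In finite dimension, with definable data and parameters, suitable step sizes and errors having a definable summable bound, every bounded sequence of iterates has finite length and converges to a stationary point. The viscosity weights are not summable. The contraction may be any definable one for convex problems, and is a homothety or a constant for nonconvex problems. In Hilbert space we obtain finite length of bounded iterates when the nonsmooth term is absent, the objective is analytic with Palais–Smale and Fredholm properties, and the contraction is an analytic gradient. Examples show that the restrictions on the contraction and on the parameters cannot be omitted.

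**Keywords:** proximal scaled gradient algorithm; viscosity approximation; nonconvex minimization; finite length; o-minimal structure; superiorization

**MSC:** 47J25; 49M37; 65K10; 90C26; 03C64

## 1. Introduction

The superiorization method [1] modifies an iterative algorithm by small perturbations, and it depends on convergence theorems that survive them. We study such theorems for the composite problem

$$\min_{x\in H}\ \Phi(x):=f(x)+g(x),\tag{1}$$

where $H$ is a real Hilbert space, $f$ has an $L$-Lipschitz gradient with $L>0$, and $g$ is proper, lower semicontinuous and has a continuous affine minorant. Neither function is assumed convex. The solution set is denoted by $S$.

For convex problems, the anchoring of Halpern [2] and the viscosity term of Moudafi [3] make fixed point iterations converge strongly. Jin, Censor and Jiang [4] studied perturbations of projected scaled gradient methods, and Guo and Cui [5] treated a viscosity proximal gradient method. Guo and Zhao [6] then proposed the algorithm

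$$x_{n+1}=t_nh(x_n)+\gamma_nx_n+\lambda_np_n+e_n,\qquad p_n\in \operatorname{prox}_{\alpha_ng}\big(x_n-\alpha_nD(x_n)\nabla f(x_n)\big).\tag{2}$$

Here $h$ is a $\rho$-contraction, $D(x)$ is a bounded linear operator, and $t_n,\gamma_n,\lambda_n\in[0,1]$ have sum one. Put $\theta_n:=\nabla f(x_n)-D(x_n)\nabla f(x_n)$. Their main result ([6], Theorems 1 and 2) assumes that $f,g$ are convex, $S\neq\emptyset$, and

$$\inf\gamma_n>0,\quad 0<\inf\alpha_n\le\alpha_n<\tfrac2L,\quad \sum t_n=\infty,\quad \tfrac{t_n}{\lambda_n}\to0,\quad \sum(\|\theta_n\|+\|e_n\|)<\infty .$$

It states that $x_n$ converges strongly to the point $z\in S$ with

$$\langle (I-h)z,\,w-z\rangle\ge0,\qquad w\in S.\tag{3}$$

The strong convergence results for Tikhonov regularized splitting in [7] and the recent inertial results in [8,9] also concern convex or monotone problems.

Without convexity, the usual tool is the Kurdyka–Łojasiewicz inequality [10]. It gives finite length for descent methods applied to one fixed function [11], also with summable errors [12]. The results of Huang and Takáč [13] and of Chill and Jendoubi [14] for asymptotically autonomous systems impose decay conditions that make the forcing term integrable. Tao [15] handles variable smoothing through a fixed lifted potential. In (2), however, the forcing term $t_n(h(x_n)-x_n)$ is in general not summable, and it can move the iterates along a continuum of stationary points. We know of no earlier convergence theorem for the whole sequence (2) on general nonconvex semialgebraic problems with $\sum t_n=\infty$.

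Our contributions are as follows.

- Proposition 1 is a finite length principle for descent on a definable function that changes at every iteration. No monotonicity or rate is required of this change.
- Theorem 1 gives finite length of bounded sequences (2) in $\mathbb R^d$ for definable data and parameters, suitable steps and definably bounded errors. Both $f$ and $g$ may be nonconvex if $h(x)=u+\rho(x-u)$. The limit satisfies an inclusion that generalizes (3) and has finitely many solutions for generic $u$.
- Theorem 2 treats analytic Fredholm problems with $g=0$ in Hilbert space.

The weights $t_n=c(n+1)^{-a}$ are allowed for every $0<a\le1$. These theorems do not contain the result of [6] for nondefinable convex data, irregular parameters or arbitrary summable errors. They remove convexity and strengthen the conclusion within the stated classes.

Section 2 collects the tools, Section 3 proves the convergence results, Section 4 gives examples, and Section 5 concludes.

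## 2. Preliminaries

For $\alpha>0$, set

$$\operatorname{prox}_{\alpha g}(y):=\operatorname*{Argmin}_{p\in H}\Big\{g(p)+\frac{\|p-y\|^2}{2\alpha}\Big\},\qquad T_\alpha x:=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

These sets are nonempty if $\dim H<\infty$. If $g$ is convex, $\operatorname{prox}_{\alpha g}$ is single-valued and nonexpansive. If $f$ is convex as well, then $\nabla f$ is $1/L$-inverse strongly monotone and $T_\alpha$ is nonexpansive for $\alpha\le 2/L$.

We call $z$ *stationary* if $z\in T_\alpha z$ for some $\alpha>0$. Then $-\nabla f(z)$ is a Fréchet subgradient of $g$ at $z$. For convex $f,g$, stationarity means $z\in S$.

**Definition 1** ([16,17]). An *o-minimal structure* consists of Boolean algebras of subsets of $\mathbb R^d$, $d\ge1$, that contain the semialgebraic sets and are stable under products and coordinate projections, such that the members in $\mathbb R$ are finite unions of points and intervals. The members are called *definable*. A function is definable if its graph is. For $g$, we use the graph over its domain.

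One example is the class of semialgebraic sets. Another is $\mathbb R_{\mathrm{an,exp}}$, which also contains $\exp$, $\log$, real powers and analytic functions restricted to compact boxes. We fix one structure. Infima, limits and derivatives of definable functions are definable. A definable condition that holds for all large integers holds for all large reals.

**Definition 2.** A *tame bound* is a positive definable function $\varepsilon$ on a half-line with $\sum_n\varepsilon(n)<\infty$.

For instance, $(s+1)^{-1-a}$ and $(s+2)^{-1}\log^{-1-a}(s+2)$, $a>0$, are tame bounds in $\mathbb R_{\mathrm{an,exp}}$. Sums and integer shifts of tame bounds are tame bounds.

**Lemma 1** ([16,17] for (i)–(iii), [18] for (iv)).

(i) *After removing finitely many points, the domain of a definable function of one variable splits into finitely many open intervals on which the function is $C^1$ and monotone. In a definable family, the number of intervals is bounded and their endpoints can be chosen definably.*

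(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$, and it is finite exactly when $\dim A=0$. If all fibers of a definable surjection $A\to B$ have dimension $j$, then $\dim A=\dim B+j$.*

(iv) *The structure can be enlarged to an o-minimal one that contains $\exp$ and the antiderivatives of all its continuous functions on intervals.*

The next lemma is a discrete relative of the length estimates for definable sweeping processes of Daniilidis and Drusvyatskiy [19].

**Lemma 2.** *Let $(A_s)_{s\ge0}$ be a definable family of nonempty subsets of a fixed ball. Then $\Delta_A(s):=\sup_{a\in A_{s+1}}\operatorname{dist}(a,A_s)$ is definable and $\sum_n\Delta_A(n)<\infty$.*

**Proof.** Choose definably $a(s)\in A_{s+1}$ with $\operatorname{dist}(a(s),A_s)\ge\Delta_A(s)/2$. Since $a(n-1)\in A_n$, we have $\Delta_A(n)\le2\|a(n)-a(n-1)\|$. The coordinates of $a$ are bounded and eventually monotone, so the right side is summable. $\square$

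We also need an energy for one relaxed step. We use the forward–backward envelope [20] or the Moreau envelope.

**Lemma 3.** *Let $\eta>0$, $\ell\ge L+1/\alpha$ and $\lambda\in(0,1]$. Consider either of the following situations.*

(i) *$1/\alpha\ge L+\eta$, and*
$$F(x):=\inf_p\Big\{g(p)+f(x)+\langle\nabla f(x),p-x\rangle+\frac{\|p-x\|^2}{2\alpha}\Big\}.$$

(ii) *$g$ is convex, $1/\alpha\ge\lambda L/2+\eta$, and*
$$F(x):=\inf_w\Big\{\Phi(w)+\frac{\|w-x\|^2}{2\mu}\Big\},\qquad \frac1\mu:=\frac{\ell^2}\eta+\eta.$$

*Let $q\in T_\alpha x$, $x^+:=x+\lambda(q-x)$ and $r:=\|x^+-x\|$. There are $c,C>0$, depending only on $\ell$ and $\eta$, such that for all $y\in H$*

$$\lambda F(y)\le\lambda F(x)+C\big(r\|y-x\|+\|y-x\|^2\big),\tag{4}$$

$$\lambda F(y)\le\lambda F(x)-cr^2+C\|y-x^+\|^2.\tag{5}$$

**Proof.** (i) The function $\omega:=\|\cdot\|^2/(2\alpha)-f$ is $\eta$-strongly convex with $\ell$-Lipschitz gradient. Put $B(p,y):=\omega(p)-\omega(y)-\langle\nabla\omega(y),p-y\rangle$. Then $F(y)\le\Phi(q)+B(q,y)$, with equality at $y=x$. The identity

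$$B(q,y)=B(q,w)+B(w,y)+\langle\nabla\omega(w)-\nabla\omega(y),q-w\rangle$$

gives

$$B(q,y)\le B(q,w)+\ell\|q-w\|\|y-w\|+\tfrac\ell2\|y-w\|^2.\tag{6}$$

Taking $w=x$ proves (4). The identity with $(w,y)=(x^+,x)$ gives

$$B(q,x)-B(q,x^+)\ge\eta\big(\tfrac{\lambda^2}2+\lambda(1-\lambda)\big)\|q-x\|^2\ge\frac{\eta r^2}{2\lambda}.$$

Together with (6) for $w=x^+$, this yields

$$\lambda F(y)\le\lambda F(x)-\tfrac\eta2r^2+\ell r\|y-x^+\|+\tfrac\ell2\|y-x^+\|^2.$$

Young's inequality proves (5).

(ii) Since $1/\mu>L$, the infimum defining $F(x)$ is attained at some $w$. Put $a:=x-w$, $b:=q-w$ and $w^+:=w+\lambda b$. The optimality of $q$ gives $g(q)-g(w)\le\langle(a-b)/\alpha-\nabla f(x),b\rangle$. By the convexity of $g$ and the descent inequality for $f$,

$$\Phi(w^+)\le\Phi(w)+\lambda\big(\ell\|a\|\|b\|-\eta\|b\|^2\big).$$

Moreover, $x^+-w^+=(1-\lambda)a$ and $(1-\lambda)^2\le1-\lambda$. The choice of $\mu$ therefore gives

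$$\Phi(w^+)+\frac{\|x^+-w^+\|^2}{2\mu}\le F(x)-\frac{\lambda\eta}2\big(\|a\|^2+\|b\|^2\big).$$

Let $R:=\lambda(\|a\|+\|b\|)\ge r$. Testing $F(y)$ with $w^+$, we obtain

$$\lambda F(y)\le\lambda F(x)-\frac\eta4R^2+\frac R\mu\|y-x^+\|+\frac1{2\mu}\|y-x^+\|^2.$$

This proves (5). For $y=x$ it also shows that $R$ is at most a constant multiple of $r$. Testing $F(y)$ with $w$ now gives (4). $\square$

## 3. The Convergence Analysis and the Superiorized Version

We first prove the finite length principle. We then apply it to (2) in finite and infinite dimension, and finally to the perturbed algorithm.

### 3.1. Descent on a Time-Dependent Function

**Proposition 1.** *Let $X\subset\mathbb R^d$ be bounded and definable, let $(x,s)\mapsto E_s(x)$ be a definable real function on $X\times[0,\infty)$, and let $\varepsilon$ be a tame bound on $[0,\infty)$. Let $c,C,R>0$. Suppose that $x_n\in X$ and $r_n\in[0,R]$ satisfy, for all $n$ and all $y\in X$,*

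$$E_n(y)\le E_n(x_n)+C\big(r_n\|y-x_n\|+\|y-x_n\|^2\big),\tag{7}$$

$$E_n(y)\le E_n(x_n)-cr_n^2+C\big(\|y-x_{n+1}\|^2+\varepsilon(n)^2\big).\tag{8}$$

*Then $\sum_n r_n<\infty$.*

Step 1 below adapts the talweg construction of [10,21]. Steps 2 and 3 deal with the dependence on time.

**Proof of Proposition 1.**

**Step 1.** *A bounded reparametrization of the values of $E_s$.*

Let $\Gamma_s$ be the set of $(x,b,r)\in X\times[0,R]^2$ such that $b\le r$ and

$$E_s(y)\le E_s(x)+C\big(r\|y-x\|+\|y-x\|^2\big)\quad\text{for all }y\in X.$$

Let $J_s:=\{E_s(x)-cb^2:(x,b,r)\in\Gamma_s\}$. For $v\in J_s$, let $\underline r_s(v)$ be the infimum of $r$ over the triples with value $v$. By Lemma 1(ii), choose such a triple $(x(v),b(v),r(v))$, definably in $(s,v)$, with $r(v)\le\underline r_s(v)+\varepsilon(s)$.

Apart from finitely many points, $J_s$ is a union of boundedly many open intervals on which $b$ and the coordinates of $x$ are $C^1$ and monotone. For $v<v'$ in one such interval,

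$$v'-v\le C\big(r(v)\|x(v')-x(v)\|+\|x(v')-x(v)\|^2\big)+c\,|b(v')^2-b(v)^2|.$$

Put $\omega_s(v):=|\dot b(v)|+\sum_i|\dot x_i(v)|$ on these intervals, and $\omega_s:=0$ elsewhere. Let $K:=\max\{1,C,2c\}$. Dividing by $v'-v$ and letting $v'\downarrow v$, we get

$$1\le K\big(\underline r_s(v)+\varepsilon(s)\big)\,\omega_s(v)\quad\text{for almost every }v\in J_s.\tag{9}$$

Define $\Psi_s(v):=\int_{-\infty}^v\omega_s$. This is a sum of boundedly many absolute increments of bounded definable functions. Hence $\Psi$ is definable in $(s,v)$, and $0\le\Psi\le M$ for a constant $M$.

**Step 2.** *Truncation at the speed of the moving graph.*

Apply Lemma 2 to $A_s:=\{(x,\Psi_s(E_s(x))):x\in X\}$. It shows that $m:=\varepsilon+\Delta_A$ is a tame bound. Set

$$\varphi_s(v):=\int_{-\infty}^v\min\{\omega_s,\,1/m(s)\}.$$

On each of boundedly many intervals, the increments of $\varphi_s$ are those of $\Psi_s$ or those of $v/m(s)$. Thus $\varphi$ is definable. It is nondecreasing in $v$, takes values in $[0,M]$, and satisfies

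$$|\varphi_s(v)-\varphi_s(v')|\le\min\Big\{|\Psi_s(v)-\Psi_s(v')|,\ \frac{|v-v'|}{m(s)}\Big\}.\tag{10}$$

Apply Lemma 2 again, now to $B_s:=\{(\Psi_s(v),\varphi_s(v)):v\in\mathbb R\}$. It shows that $m_1:=\varepsilon+\Delta_B$ is a tame bound.

**Step 3.** *A telescoping inequality.*

Put $v_n:=E_n(x_n)$. Fix $n$, and write $m=m(n)$, $m_1=m_1(n)$. By the definition of $m$, there is $y\in X$ with

$$\|y-x_{n+1}\|\le m,\qquad|\Psi_n(E_n(y))-\Psi_{n+1}(v_{n+1})|\le m.$$

By the definition of $m_1$, there is $v'\in\mathbb R$ with

$$|\Psi_n(v')-\Psi_{n+1}(v_{n+1})|\le m_1,\qquad|\varphi_n(v')-\varphi_{n+1}(v_{n+1})|\le m_1.$$

The first bound in (10), applied to $v'$ and $E_n(y)$, gives

$$\varphi_{n+1}(v_{n+1})\le\varphi_n(E_n(y))+m+2m_1.\tag{11}$$

By (8), $E_n(y)\le v_n-cr_n^2+2Cm^2$. Monotonicity and the second bound in (10) give

$$\varphi_n(E_n(y))\le\varphi_n(v_n-cr_n^2)+2Cm.\tag{12}$$

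By (7), $(x_n,b,r_n)\in\Gamma_n$ for every $b\in[0,r_n]$. So $[v_n-cr_n^2,v_n]\subset J_n$, and $\underline r_n\le r_n$ on this interval. By (9), the integrand defining $\varphi_n$ is at least $1/(K(r_n+m))$ almost everywhere on it. Therefore

$$\varphi_n(v_n)-\varphi_n(v_n-cr_n^2)\ge\frac{c\,r_n^2}{K(r_n+m)}\ge\frac cK(r_n-m).\tag{13}$$

Combining (11)–(13), we obtain

$$\frac cKr_n\le\varphi_n(v_n)-\varphi_{n+1}(v_{n+1})+\Big(2C+1+\frac cK\Big)m(n)+2m_1(n).$$

Summation over $n$ completes the proof. $\square$

By shifting the index, it is enough to verify the hypotheses for large $n$ and $s$.

### 3.2. The Convergence of Algorithm (2) for Definable Problems

We use the following conditions.

- **(C1)** $0<\inf\alpha_n\le\sup\alpha_n<\infty$, $\lambda_n>0$, $\sum t_n=\infty$ and $t_n/\lambda_n\to0$.
- **(C2)** $t_n=t(n)$, $\lambda_n=\lambda(n)$ and $\alpha_n=\alpha(n)$ for definable functions $t,\lambda,\alpha$.
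- **(C3)** $\|\theta_n\|+\|e_n\|\le\varepsilon(n)$ for a tame bound $\varepsilon$.

Under these conditions $t(s)>0$ for large $s$. Let $N(z)$ be the set of all limits

$$\lim_{j\to\infty}\frac{\lambda(s_j)}{t(s_j)}(y_j-q_j),\qquad\text{where }s_j\to\infty,\ \ y_j\to z,\ \ q_j\in T_{\alpha(s_j)}y_j.$$

This set does not depend on $h$, $x_0$, $D$ or the errors.

**Theorem 1.** *Let $H=\mathbb R^d$, let $f,g,h$ be definable, and let $\{x_n\}$ be generated by (2) under (C1)–(C3). Assume one of the following.*

(a) *$f$ and $g$ are convex, $S\ne\emptyset$, $\alpha_n\le2/L$ and $\sup\lambda_n\alpha_n<2/L$.*

(b) *$g$ is convex, $\sup\lambda_n\alpha_n<2/L$, $h(x)=u+\rho(x-u)$ with $\rho\in[0,1)$, and $\{x_n\}$ is bounded.*

(c) *$\sup\alpha_n<1/L$, $h(x)=u+\rho(x-u)$ with $\rho\in[0,1)$, and $\{x_n\}$ is bounded.*

*Then $\sum_n\|x_{n+1}-x_n\|<\infty$, and $x_n$ converges to a stationary point $z$ with*

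$$h(z)-z\in N(z).\tag{14}$$

*If $f$ and $g$ are convex, $z$ solves (3). In cases (b) and (c), inclusion (14) has only finitely many solutions for every $u$ outside a definable set of dimension less than $d$.*

The step size conditions in (a) and (b) follow from those of [6], and $\inf\gamma_n>0$ is not needed. Boundedness is automatic if $\operatorname{dom}g$ is bounded. Indeed, in that case $\|x_{n+1}\|\le\max\{\|x_n\|,R\}+\|e_n\|$ for a large constant $R$.

**Proof of Theorem 1.** Throughout, $n$ and $s$ are large.

**Step 1.** *Removal of the scaling.*

We construct $y_n$ and $\bar p_n\in T_{\alpha_n}y_n$ such that

$$y_{n+1}=t_nh(y_n)+\gamma_ny_n+\lambda_n\bar p_n+w_n,\tag{15}$$

where $\|y_n-x_n\|$ and $\|w_n\|$ have tame bounds.

In cases (a) and (b), take $y_n=x_n$. Nonexpansiveness of the proximal operator gives $\|w_n\|\le\alpha_n\|\theta_n\|+\|e_n\|$.

In case (c), the maps $I-\alpha_n\nabla f$ are bijections with uniformly Lipschitz inverses. Define $y_n$ by

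$$(I-\alpha_n\nabla f)y_n=(I-\alpha_n\nabla f)x_n+\alpha_n\theta_n,$$

and take $\bar p_n=p_n$. Then $\|y_n-x_n\|=O(\varepsilon(n))$ and $\|w_n\|=O(\varepsilon(n)+\varepsilon(n+1))$.

It suffices to prove the assertions for $\{y_n\}$.

**Step 2.** *In case (a), the contraction can be replaced by a definable moving anchor.*

Put $\sigma:=1-\rho$ and $\gamma:=1-t-\lambda$. The map $t(s)h+\gamma(s)I+\lambda(s)T_{\alpha(s)}$ is a $(1-\sigma t(s))$-contraction. Its fixed point $z(s)$ is definable, and $\|z(s)-w\|\le\|h(w)-w\|/\sigma$ for $w\in S$. Thus $\|z(s+1)-z(s)\|$ has a tame bound, by Lemma 2. For $a_n:=\|y_n-z(n)\|$, we obtain

$$a_{n+1}\le(1-\sigma t_n)a_n+\delta(n)$$

with a tame bound $\delta$. In particular, $\{y_n\}$ is bounded.

Choose $n_0$ such that $t$ and $\delta$ are continuous and nonincreasing on $[n_0-1,\infty)$. Let $A$ solve

$$A'(s)=-\sigma t(s)A(s)+3\delta(s-1),\qquad A(n_0)=a_{n_0}+1.$$

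Variation of constants gives $A(n+1)\ge(1-\sigma t_n)A(n)+\delta(n)$, so $a_n\le A(n)$. Integrating the equation shows that $\int^\infty tA<\infty$.

Enlarge the structure as in Lemma 1(iv). Then $tA$ is definable, hence eventually monotone, hence a tame bound. Consequently, replacing $h(y_n)$ in (15) by $u(n):=h(z(n))$ adds an error with a tame bound.

**Step 3.** *The sequence has finite length.*

In case (a), put $\bar\rho=0$ and $u(s)=h(z(s))$. In cases (b) and (c), put $\bar\rho=\rho$ and $u(s)=u$. In all cases $\|y_{n+1}-y_n^+\|$ has a tame bound, where

$$y_n^+:=y_n+\lambda_n(\bar p_n-y_n)-(1-\bar\rho)t_n\big(y_n-u(n)\big).$$

Suppressing the argument $s$ on the right, define

$$k(s):=1+(1-\bar\rho)\frac t\lambda,\qquad\bar\lambda(s):=k\lambda,\qquad g_s(y):=\frac1k\,g\big(u+k(y-u)\big)+\frac{k-1}{2\alpha}\|y-u\|^2.\tag{16}$$

Then $\bar\lambda\in(0,1]$ and $\bar\lambda-\lambda\to0$. For $s=n$, let $q_n:=u+(\bar p_n-u)/k$. We claim that

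$$y_n^+=y_n+\bar\lambda(n)(q_n-y_n),\qquad q_n\in\operatorname{prox}_{\alpha_ng_n}\big(y_n-\alpha_n\nabla f(y_n)\big).\tag{17}$$

The first identity follows by substitution. For the second, $\bar p_n$ minimizes $g(p)+\langle\nabla f(y_n),p\rangle+\|p-y_n\|^2/(2\alpha_n)$. Substitute $p=u+k(q-u)$ and divide by $k$. Up to an additive constant, the result is

$$g_n(q)+\langle\nabla f(y_n),q\rangle+\frac{\|q-y_n\|^2}{2\alpha_n}.$$

Thus $y_n^+$ is an exact relaxed proximal gradient step for $f+g_n$. Lemma 3 applies to the pair $(f,g_s)$ and the relaxation $\bar\lambda(s)$, with $\ell$ and $\eta$ independent of $s$. We use part (ii) in cases (a) and (b), and part (i) in case (c).

Let $F_s$ be the corresponding envelope. The family $E_s:=\bar\lambda(s)F_s$ is definable. Let $X$ be a ball containing $\{y_n\}$, and let $r_n:=\|y_n^+-y_n\|$, which is bounded. Then (4) and (5) give (7) and (8) for $\{y_n\}$. By Proposition 1, $\sum r_n<\infty$. Hence $\{y_n\}$ has finite length and converges to some $z$.

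**Step 4.** *Identification of the limit.*

By (15), the vectors $\lambda_n(\bar p_n-y_n)+t_n(h(y_n)-y_n)$ have summable norms. Since $\sum t_n=\infty$, they are $o(t_n)$ along a subsequence. Along it,

$$\frac{\lambda_n}{t_n}(y_n-\bar p_n)\to h(z)-z.\tag{18}$$

This proves (14). As $t_n/\lambda_n\to0$, it also gives $\bar p_n\to z$ along the subsequence.

By (C1) and (C2), $\alpha_n$ tends to some $\alpha_\infty>0$. Pass to the limit in the inequality expressing the minimality of $\bar p_n$, using the lower semicontinuity of $g$. This gives $z\in T_{\alpha_\infty}z$.

If $f,g$ are convex, then $z\in S$. For $w\in S$, the monotonicity of $\partial g$ and the inverse strong monotonicity of $\nabla f$ give

$$\langle y_n-\bar p_n,\bar p_n-w\rangle\ge\alpha_n\langle\nabla f(y_n)-\nabla f(w),\bar p_n-w\rangle\ge-\frac{\alpha_nL}4\|y_n-\bar p_n\|^2.$$

Multiplying by $\lambda_n/t_n$ and using (18), we obtain (3).

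**Step 5.** *Generic finiteness.*

The graph of $T_{\alpha(s)}$ has dimension at most $d$. In case (b) the map is single-valued. In case (c), adding two minimality inequalities shows that $\operatorname{prox}_{\alpha g}$ is monotone. Since $I-\alpha\nabla f$ is injective, the map $(x,p)\mapsto x-\alpha\nabla f(x)+p$ is then injective on the graph.

Consequently, for large $s_0$, the set

$$\Sigma:=\Big\{\Big(x,\ \frac{\lambda(s)}{t(s)}(x-p),\ \frac1s\Big):\ s\ge s_0,\ p\in T_{\alpha(s)}x\Big\}$$

has dimension at most $d+1$. Since $\operatorname{graph}N\times\{0\}\subset\overline\Sigma\setminus\Sigma$, the definable set $\operatorname{graph}N$ has dimension at most $d$.

The solutions of (14) correspond to the fiber over $u$ of the map $(z,v)\mapsto z+v/(1-\rho)$ on $\operatorname{graph}N$. By Lemma 1(iii), the points $u$ with an infinite fiber form a definable set of dimension less than $d$. $\square$

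### 3.3. Strong Convergence for Analytic Problems in Hilbert Space

We now combine Proposition 1 with the Lyapunov–Schmidt reduction that Simon [22] used for autonomous problems.

**Theorem 2.** *Let $H$ be a real Hilbert space and $g=0$. Let $f$ and $\chi$ be real analytic, and let $h=\nabla\chi$ be a contraction. Assume that:*

(i) *$\nabla^2f(z)$ is a Fredholm operator whenever $\nabla f(z)=0$;*

(ii) *every bounded sequence along which $\nabla f\to0$ has a strongly convergent subsequence;*

(iii) *(C1)–(C3) hold in $\mathbb R_{\mathrm{an,exp}}$, and $\sup\lambda_n\alpha_n<2/L$.*

*Then every bounded sequence generated by (2) has finite length and converges strongly to a critical point of $f$.*

Conditions (i) and (ii) hold, for example, if $I-\nabla f$ maps bounded sets to relatively compact sets.

**Proof of Theorem 2.** Put

$$\psi:=\tfrac12\|\cdot\|^2-\chi,\qquad G_\tau:=f+\tau\psi,\qquad\kappa(s):=\lambda(s)\alpha(s),\qquad\tau(s):=t(s)/\kappa(s).$$

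Write $\kappa_n=\kappa(n)$ and $\tau_n=\tau(n)$. Then $\tau_n\to0$, $\sum\kappa_n=\infty$, and

$$x_{n+1}=x_n-\kappa_n\nabla G_{\tau_n}(x_n)+O(\varepsilon(n)).$$

Enlarge the tame bound so that $\varepsilon(s)\ge|\tau(s+1)-\tau(s)|$. Write $\varepsilon_n:=\varepsilon(n)$, $\sigma_n:=\|\nabla G_{\tau_n}(x_n)\|$ and $r_n:=\kappa_n\sigma_n$. These sequences are bounded. It suffices to prove $\sum r_n<\infty$. Below, $n$ is large and the positive constants $c,C$ may change.

**Step 1.** *The sequence is relatively compact.*

The gradient of $G_{\tau_n}$ is $(L+2\tau_n)$-Lipschitz. Hence

$$G_{\tau_n}(x_{n+1})\le G_{\tau_n}(x_n)-c\kappa_n\sigma_n^2+C\varepsilon_n(\sigma_n+\varepsilon_n).\tag{19}$$

Since $f$ and $\psi$ are bounded on bounded sets, summing (19) gives $\sum\kappa_n\sigma_n^2<\infty$.

We also have $|\sigma_{n+1}-\sigma_n|\le C(r_n+\varepsilon_n)$, and so $|\sigma_{n+1}^2-\sigma_n^2|\le C(\kappa_n\sigma_n^2+\varepsilon_n)$. Thus $\sigma_n$ converges, and its limit is zero because $\sum\kappa_n=\infty$. By (ii), $\{x_n\}$ is relatively compact. Its cluster set $\Omega$ is compact and consists of critical points.

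**Step 2.** *Reduction near a point $z\in\Omega$.*

Let $P$ be the orthogonal projection onto the finite-dimensional space $Z:=\ker\nabla^2f(z)$. The Hessian is invertible on $Z^\perp$. The analytic implicit function theorem gives an analytic map $y(\xi,\tau)\in z+\xi+Z^\perp$, defined for small $\xi\in Z$ and $\tau\in\mathbb R$, such that

$$y(0,0)=z,\qquad\nabla G_\tau(y(\xi,\tau))\in Z.$$

The function $\widehat G(\xi,\tau):=G_\tau(y(\xi,\tau))$ is analytic, with $\nabla_\xi\widehat G=\nabla G_\tau(y)$ and $\partial_\tau\widehat G=\psi(y)$.

Let $x$ be near $z$, let $\tau$ be small, and put $\xi=P(x-z)$. Then $x-y(\xi,\tau)\in Z^\perp$. On $Z^\perp$, the operators $(I-P)\nabla^2G_\tau$ at nearby points are close to a fixed invertible operator. Hence $\|x-y(\xi,\tau)\|\le C\|\nabla G_\tau(x)\|$.

Put $Q(x,\tau):=G_\tau(x)-\widehat G(\xi,\tau)$. Since $\nabla G_\tau(y)\perp x-y$ and $\partial_\tau Q=\psi(x)-\psi(y)$, we get

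$$\|\nabla_\xi\widehat G(\xi,\tau)\|+|Q(x,\tau)|^{1/2}+|\partial_\tau Q(x,\tau)|\le C\|\nabla G_\tau(x)\|.\tag{20}$$

**Step 3.** *A finite-dimensional model.*

Cover $\Omega$ by finitely many such open neighborhoods, indexed by $j$. For each $j$, take the product of a closed ball in $Z_j$ and a large square in $\mathbb R^2$. The neighborhoods are chosen so small that the ball contains all the relevant $\xi$ and lies within the domain of analyticity. Place these products isometrically in one Euclidean space, at mutual distances at least one, and call their union $X$. On the $j$-th piece define

$$E_s(\xi,a,b):=\kappa(s)\big(\widehat G_j(\xi,\tau(s))+a^2-b^2\big).$$

For large $s$, this family is definable and uniformly bounded, with uniformly Lipschitz gradients on each piece.

Choose a neighborhood containing $x_n$. In the corresponding piece, let $\zeta_n:=(\xi_n,a_n,b_n)$, where $\xi_n$ is the $Z_j$-coordinate of $x_n$, and $a_n,b_n$ are the square roots of the positive and negative parts of $Q(x_n,\tau_n)$. By (20),

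$$E_n(\zeta_n)=\kappa_nG_{\tau_n}(x_n),\qquad\|\nabla E_n(\zeta_n)\|\le Cr_n.$$

For $\tau$ between $\tau_n$ and $\tau_{n+1}$, we have $\|\nabla G_\tau(x_{n+1})\|\le C(\sigma_n+\varepsilon_n)$. Use (20) in the neighborhood chosen for $x_{n+1}$, together with (19) and Young's inequality. This gives $\|\nabla E_n(\zeta_{n+1})\|\le C(r_n+\varepsilon_n)$ and

$$E_n(\zeta_{n+1})=\kappa_n\big[G_{\tau_n}(x_{n+1})+Q(x_{n+1},\tau_{n+1})-Q(x_{n+1},\tau_n)\big]\le E_n(\zeta_n)-cr_n^2+C\varepsilon_n^2.$$

Taylor's formula and Young's inequality now give (7) on the piece containing $\zeta_n$, and (8) on the piece containing $\zeta_{n+1}$. On the other pieces the relevant distance is at least one, so the inequalities hold after increasing $C$. Proposition 1, applied to $\{\zeta_n\}$, yields $\sum r_n<\infty$. $\square$

### 3.4. Perturbation Resilience

Let $\mathcal A_n$ be the possibly set-valued step (2) with $e_n=0$. Consider

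$$x_{n+1}\in\mathcal A_n(x_n+\beta_nv_n),\tag{21}$$

where $\{v_n\}$ is bounded and $\beta_n\ge0$.

**Theorem 3.** *Let $\{x_n\}$ be generated by (21), and let $\beta_n$ have a tame bound. Assume the hypotheses of Theorem 1 or of Theorem 2, with $\theta_n$ evaluated at $x_n+\beta_nv_n$. Then the conclusions of that theorem hold for $\{x_n\}$.*

**Proof of Theorem 3.** The points $x_n':=x_n+\beta_nv_n$ satisfy (2) with $e_n=\beta_{n+1}v_{n+1}$, so (C3) holds. The theorem applies to $\{x_n'\}$, and $\sum\|x_n-x_n'\|<\infty$. $\square$

In the superiorized version ([6], Algorithm 1), the total perturbation in the $n$-th outer iteration is at most $\sum_{l\ge n}c^l$, with $0<c<1$. This is $O(n^{-2})$, so these perturbations are covered by Theorem 3.

## 4. Examples

### 4.1. A Nonconvex Sparse Recovery Problem

**Example 1.** Let $H=\ell^2$ and $b\in H$, and let $A\ne0$ be a compact operator on $H$. Take

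$$f(x)=\tfrac12\|Ax-b\|^2,\qquad g(x)=\mu\sum_i|x^i|^\nu,\qquad \mu>0,\quad 0<\nu\le1.$$

Choose $h(x)=\rho x$ with $\rho\in[0,1)$, $D=I$, $e_n=0$, constants $0<\alpha<\|A\|^{-2}$ and $\lambda\in(0,1)$, and $t_n=(1-\lambda)(n+1)^{-a}$ with $0<a\le1$. We show that (2) has finite length from every initial point.

Here (16) reads $g_n=k_n^{\nu-1}g+(k_n-1)\|\cdot\|^2/(2\alpha)$, with $k_n\downarrow1$. The envelope is $F_n(x)=\inf_p\{f(p)+g_n(p)+B(p,x)\}$, and all its terms are nonnegative. Hence $F_{n+1}\le(k_n/k_{n+1})^{1-\nu}F_n$. By (5) and (17), $F_n(x_{n+1})\le F_n(x_n)$, so $F_n(x_n)\le k_0F_0(x_0)$. On the other hand,

$$F_n(x)\ge\inf_p\big\{\mu\|p\|^\nu/k_0+\eta\|p-x\|^2/2\big\}.$$

Thus $\{x_n\}$ is bounded, and $\{\nabla f(x_n)\}$ is relatively compact.

The proximal operator acts coordinatewise and equals $\{0\}$ on some interval $[-\delta,\delta]$. Choose $i_0$ such that $|x_0^i|\le\delta/2$ and $\alpha|\nabla f(x_n)^i|\le\delta/2$ for all $i>i_0$ and all $n$. By induction, $p_n^i=0$ and $x_{n+1}^i=(\rho t_n+\gamma_n)x_n^i$ for $i>i_0$.

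So all $x_n$ and $p_n$ lie in the span of $x_0$ and the first $i_0$ basis vectors. They satisfy (2) for the restrictions of $f$ and $g$ to this space, which are definable in $\mathbb R_{\mathrm{an,exp}}$. Theorem 1(c) gives finite length, and hence strong convergence.

### 4.2. The Restrictions on the Contraction and the Parameters

We identify $\mathbb C$ with $\mathbb R^2$.

**Example 2.** *Theorem 1(c) fails for general contractions, even symmetric linear ones.*

On $\mathbb C^2$, let $f(\zeta,w)=\operatorname{Re}(\zeta\bar w)$, so that $L=1$. Let $g$ be the indicator function of $\{|\zeta|=1,\ w=0\}$. For $0<\rho<1$, let $h(\zeta,w)=\rho(-iw,i\zeta)$, which is the gradient of $\rho\operatorname{Re}(i\zeta\bar w)$. Take $\alpha_n=\lambda_n=1/2$, $t_n=1/(n+4)$, $D=I$ and $e_n=0$. The iterates are bounded and satisfy

$$w_{n+1}=\gamma_nw_n+i\rho t_n\zeta_n,\qquad\zeta_{n+1}=\gamma_n\zeta_n-i\rho t_nw_n+\tfrac12\Pi(\zeta_n-w_n/2),$$

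where $\Pi$ denotes a nearest point on the unit circle.

These recursions give, in turn,

$$w_n=O(t_n),\qquad|\zeta_n|=1+O(t_n),\qquad\zeta_{n+1}-\zeta_n=O(t_n),\qquad w_n=2i\rho t_n\zeta_n+O(t_n^2).$$

Therefore $\arg(\zeta_{n+1}/\zeta_n)=-\rho t_n/2+O(t_n^2)$. Every point of the unit circle is a cluster point of $\{\zeta_n\}$.

**Example 3.** *Theorem 1(c) fails without (C2), even for constant $h$.*

Write $x=(\zeta,w,y)\in\mathbb C^2\times\mathbb R$. Let $g$ be the indicator function of $\{|\zeta|^2+|w|^2=1,\ y=0\}$, and let

$$f(x)=\tfrac14|w|^2-\kappa\,\vartheta(x)\operatorname{Re}\big((y+iy^2)\zeta\bar w\big).$$

Here $\vartheta$ is a compactly supported semialgebraic $C^2$ function equal to one near the closed unit ball. For small $\kappa>0$ we have $L<1$. Take $h\equiv(0,0,1)$, $\alpha_n=1$, $\gamma_n=0$, $D=I$, $e_n=0$ and $x_0=(1,0,0)$.

The iterates stay in the closed unit ball, and $y_{n+1}=t_n$. With $b_n:=\kappa(y_n+iy_n^2)$ and $q_n:=w_n/\zeta_n$, we have

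$$q_{n+1}=\frac{b_n+q_n/2}{1+\bar b_nq_n},\qquad\arg\frac{\zeta_{n+1}}{\zeta_n}=\arg(1+\bar b_nq_n).$$

Let $\{t_n\}$ consist of the blocks $2\delta_j,\delta_j,0,\dots,0$, where $\delta_j=j^{-1/3}/4$. Then (C1) holds. Each zero halves $q_n$, so the runs of zeros can be chosen so long that $|q_n|\le\delta_j^3$ when $y_n$ first takes the value $2\delta_j$ from block $j$.

That step changes $\arg\zeta_n$ by $O(\delta_j^4)$ and produces $q_{n+1}=\kappa(2\delta_j+4i\delta_j^2)+O(\delta_j^3)$. The next step changes the argument by $2\kappa^2\delta_j^3+O(\delta_j^4)$, and the zeros leave it unchanged. The increments tend to zero, their sum diverges, and $|\zeta_n|\to1$. Hence $\{x_n\}$ does not converge.

## 5. Conclusions

For definable data and parameters, tame error bounds and the stated contractions and step sizes, bounded sequences of the proximal scaled gradient algorithm with multi-parameters have finite length without convexity. The same holds for a class of analytic Fredholm problems in Hilbert space, and both results persist under the perturbations of the superiorized version. The proofs rest on a finite length principle for time-dependent definable functions. In the general nonconvex setting we assume boundedness of the iterates and obtain a stationary limit, which need not be a global minimizer.
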